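# Preset step sizes yield deep equilibrium kernels at a cube-root minimax rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsuchida & Ong (2023) showed that stochastic gradient descent (SGD) on the $m$ features of a latent variable model with $d$ observed coordinates produces a deterministic kernel when $d\to\infty$ and $d/m\to0$. Their finite-size bound, for one step started at equilibrium, is at best of order $m^{-1/4}$. We determine how far it can be improved. We measure the worst-case mean absolute error over exponential family models with i.i.d. data coordinates, a fourth moment condition, and a score whose Lipschitz constant is a fixed factor below the regularisation strength. Methods start at zero and have coefficients fixed in advance. For SGD with arbitrary step sizes and weight decay, the optimal error has order $d^{-1/2}+\min\{1,d/m\}$. The same holds for the last iterate of time-invariant linear methods with arbitrary memory, which include momentum. The best rate in either class is therefore $m^{-1/3}$, and the original step size attains it at $m\asymp d^{3/2}$. Combining memory with time variation removes the barrier: subtracting two stochastic gradients gives error of order $d^{-1/2}+m^{-1/2}$ at every ratio $d/m$.

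## 1 Random features, implicit kernels and finite width

A kernel defined by an infinite-width limit comes with a finite approximation. For random features (Rahimi & Recht, 2007) and well-behaved random networks of fixed depth (Daniely et al., 2016), width $m$ gives error of order $m^{-1/2}$. Deep equilibrium models (Bai et al., 2019) also have infinite-width kernels (Gao et al., 2023).

Tsuchida & Ong (2023), henceforth TO, obtain a kernel from an optimiser. They apply SGD to the features of an exponential family model and take inner products of the iterates. This gives a *finite feature deep equilibrium kernel* (ffDEK). Letting the dimensions and then the number of iterations grow gives the *limiting deep equilibrium kernel* (ℓDEK).

Their analysis needs over-parameterisation, $d/m\to0$, and a particular step size (their Assumptions 1 and 2). Their Theorem 8 bounds the error after one step from equilibrium by a quantity of order $\sqrt{d/m}+d^{-1/2}$. Since the features come from an optimiser, one might hope to improve all three by tuning it.

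### 1.1 Our contribution: two barriers and a way around them

**Questions** Can a step size schedule recover the rate $m^{-1/2}$? Can momentum? Is over-parameterisation needed?

**Contributions** We answer these questions with matching upper and lower bounds.

**Theorems 4 and 5 and Corollary 6 (informal).** *Consider the models of § 3.2 and linear first-order methods that start at zero, have preset coefficients and return their last iterate. With no limit on the number of iterations, the optimal worst-case error has the following order.*

| Methods | Given $d$ and $m$ | With the best $d$ |
|---|---|---|
| Any step size and weight decay schedule | $d^{-1/2}+\min\{1,d/m\}$ | $m^{-1/3}$ |
| Time-invariant, any memory | $d^{-1/2}+\min\{1,d/m\}$ | $m^{-1/3}$ |
| Time-varying, with memory | $d^{-1/2}+m^{-1/2}$ | $m^{-1/2}$ |

The step size of TO attains the first two rows. The scaling $m=d^{3/2}$ used in their finite-width experiment turns out to be the optimal one. The third row is attained by a method of period two that remembers one gradient. For schedules we also prove the lower bound in probability (Theorem 7), so it is not caused by rare large errors.

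## 2 Background

### 2.1 Deep equilibrium kernels

Take an exponential family with sufficient statistic $T$ and log partition function $A$. Let $R$ be a differentiable map from $\mathbb R$ to its canonical parameters, and put $\rho=R'$ and $\sigma=(A\circ R)'$. The *score* is
$$u(y,z)\triangleq\partial_z\log p\big(y\mid R(z)\big)=T(y)\rho(z)-\sigma(z).$$
Two inputs are mapped to data $Y_1,Y_2\in\mathbb R^d$. For a $d\times m$ standard Gaussian matrix $\mathsf V$, the objective of TO is the expectation over $\mathsf V$ of
$$L(\phi;Y,\mathsf V)=-\frac1d\log p\big(Y\mid R(\mathsf V\phi)\big)+\sqrt{\frac md}\,\frac\lambda2|\phi|^2 .$$
The data are drawn once. Each iteration uses a fresh $\mathsf V^{(t)}$, shared by the inputs. With step size $\lambda^{-1}\sqrt{d/m}$, the limiting kernel update in their Theorem 4 is
$$\mathsf G(\Phi)_{ij}=\lambda^{-2}\,\mathbb E\big[u(y_i,\chi_i)u(y_j,\chi_j)\big].\tag{1}$$
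Here $(y_1,y_2)$ is one coordinate of $(Y_1,Y_2)$, and $\chi\sim\mathcal N(0,\Phi)$ is independent of it. The ℓDEK $\Psi$ is the limit of the iterates of $\mathsf G$.

### 2.2 High-dimensional SGD and oblivious lower bounds

Deterministic descriptions of iterations with fresh Gaussian samples are given by Chandrasekher et al. (2021) and Ben Arous et al. (2022). We borrow from this literature the splitting of a Gaussian matrix along and across the current iterates. Our recursion (7) is of the Volterra type used for least squares by Paquette et al. (2021). These works describe given algorithms, whereas we need bounds over whole classes.

Arjevani & Shamir (2016) prove such bounds for optimisation error, using polynomial approximation, when a method's coefficients are *oblivious* to the instance. We adopt that framework. To our knowledge, no lower bound was previously known for approximating the ℓDEK.

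### 2.3 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable or vector. Constants $C$, and those in $\lesssim$ and $\asymp$, depend only on the parameters $\lambda$ and $B$ of § 3.2. Throughout,
$$\varepsilon\triangleq\sqrt{d/m},\qquad \nu\triangleq1+1/m,\qquad \delta_0\triangleq d^{-1/2}+m^{-1/2}.$$
The $\sigma$-field $\mathcal F_t$ is generated by the data and $\mathsf V^{(0)},\dots,\mathsf V^{(t-1)}$.

## 3 Main results

We rewrite the gradient in § 3.1 and define the models and methods in § 3.2. An exactly solvable case in § 3.3 precedes the general results in § 3.4. The bound in probability is in § 3.5.

### 3.1 An alternative view of the stochastic gradient

At a feature $\psi_i^{(t)}$, the gradient of $L$ is $\varepsilon^{-1}(\lambda\psi_i^{(t)}-g_i^{(t)})$, where
$$g_i^{(t)}\triangleq\frac1{\sqrt{dm}}\,{\mathsf V^{(t)}}^{\top}u\big(Y_i,\mathsf V^{(t)}\psi_i^{(t)}\big).$$
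SGD with step size $\varepsilon\eta_t$ is thus $\psi_i^{(t+1)}=(1-\lambda\eta_t)\psi_i^{(t)}+\eta_tg_i^{(t)}$. The step size of TO gives
$$\psi_i^{(t+1)}=g_i^{(t)}/\lambda.\tag{2}$$

The conditional mean of $g_i^{(t)}$ is a multiple of $\psi_i^{(t)}$ of order $\varepsilon$. Its fluctuation has order one. Intuitively, the fluctuation creates the kernel and the mean perturbs it. This suggests the *differenced method*
$$\psi_i^{(2k+1)}=\psi_i^{(2k)},\qquad \psi_i^{(2k+2)}=\frac{g_i^{(2k)}-g_i^{(2k+1)}}{\sqrt2\,\lambda},\tag{3}$$
in which the mean cancels by the usual symmetrisation device.

### 3.2 Setup

**Models** Fix $\lambda>1$ and $B\ge1$. An exponential family, a map $R$ and a data distribution form an *admissible model* if the following hold.

**Assumption 1.** *The coordinate pairs $(y_{1a},y_{2a})$, $1\le a\le d$, are i.i.d. and independent of the matrices $\mathsf V^{(t)}$.*

**Assumption 2.** *For $i=1,2$, the function $u(y_i,\cdot)$ is almost surely $1$-Lipschitz, and $\mathbb E\,u(y_i,0)^4\le B\,\mathbb E\,u(y_i,0)^2<\infty$.*

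For example, canonical links with $A''\le1$ are admissible when $u(y_i,0)$ is bounded by $\sqrt B$, or is centred Gaussian with variance at most $B/3$.

**Proposition 1.** *For any score satisfying Assumption 2, the map (1) has a unique fixed point $\Psi$. It attracts every initial matrix, and its entries are bounded by a constant.*

The proof is given in Appendix A.

**Methods** Coefficients may depend on $d$, $m$, $\lambda$, $B$ and the horizon $\tau$, but not on the model.

**Definition 2.** *A* linear method *is a real array $H=(H_{tk})_{0\le k<t\le\tau}$. It sets $\psi_i^{(0)}=0$ and*
$$\psi_i^{(t)}=\sum_{k<t}H_{tk}\,g_i^{(k)}.$$
*It is* scheduled *if $\psi_i^{(t+1)}=s_t\psi_i^{(t)}+\eta_tg_i^{(t)}$ for some real numbers $s_t,\eta_t$. It is* stationary *if $H_{tk}=h_{t-k}$ depends only on $t-k$.*

Scheduled methods allow steps of any size or sign, separate weight decay, and a final rescaling. Stationary methods include the heavy ball method and Nesterov's look-ahead sequence with constant parameters. We assume no stability. Method (2) belongs to both classes and method (3) to neither.

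**Error** The ffDEK is $\overline\Psi^{(t)}_{ij}={\psi_i^{(t)}}^\top\psi_j^{(t)}$. Define
$$\mathcal E(H)\triangleq\sup_{\text{admissible models}}\mathbb E\,\big|\overline\Psi_{12}^{(\tau)}-\Psi_{12}\big|.$$
Diagonal entries are included, since we may take $y_1=y_2$.

### 3.3 Gaussian likelihood with identity link

The order $d/m$ is already visible in the simplest model.

**Proposition 3.** *Let $u(y,z)=y-z$ and $C_{12}=\mathbb E\,y_1y_2$, so that $\Psi_{12}=C_{12}/(\lambda^2-1)$. If $(d+1)/m<\lambda^2-1$, then method (2) satisfies*
$$\lim_{t\to\infty}\mathbb E\,\overline\Psi_{12}^{(t)}=\frac{C_{12}}{\lambda^2-1-(d+1)/m}.$$

*Proof.* Odd moments of $\mathsf V$ vanish, and $\mathbb E(\mathsf V^\top\mathsf V)^2=d(m+d+1)\mathsf I$. Hence $\lambda^2\,\mathbb E\,\overline\Psi_{12}^{(t+1)}=C_{12}+\big(1+\frac{d+1}m\big)\mathbb E\,\overline\Psi_{12}^{(t)}$. ∎

In this model a rescaling would remove the bias. We now show that no scheduled or stationary method removes it in all models.

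### 3.4 General case

**Theorem 4.** *Let $d,m,\tau\ge1$.*

*(a) Every linear method satisfies $\mathcal E(H)\gtrsim d^{-1/2}+m^{-1/2}+e^{-C\tau}$.*

*(b) Every scheduled method and every stationary method also satisfies $\mathcal E(H)\gtrsim\min\{1,d/m\}$.*

The proof is given in Appendices B–D. The two barriers in (b) have different causes. For scheduled methods, we find a transformation of the data that moves the normalised ℓDEK but preserves the mean normalised output of every schedule. For stationary methods, cancelling the mean gradient would require a transfer function of substantial size whose truncated square is small. An accurate method cannot have one.

**Theorem 5.** *Put $\delta=\delta_0+d/m$ for method (2) and $\delta=\delta_0+1/m$ for method (3). There is a constant $c_0>0$ such that, if $\delta\le c_0$, then in every admissible model the ffDEK after $t$ updates satisfies*
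$$\big\|\overline\Psi_{12}-\Psi_{12}\big\|_2\lesssim\delta+\lambda^{-t/2}.$$
*One update of (3) comprises two iterations. If the methods start instead at fixed features with Gram matrix $\Psi$, the last term may be dropped.*

The proof is given in Appendix A. For admissible models, this replaces $\sqrt{d/m}$ in Theorem 8 of TO by $d/m$ and covers every iteration. It bounds the second moment, whereas TO give exponential tails.

**Corollary 6.** *The infimum of $\mathcal E(H)$ over scheduled methods of any length has order $d^{-1/2}+\min\{1,d/m\}$. The same holds for stationary methods. Its minimum over $d$ has order $m^{-1/3}$, attained exactly when $d\asymp m^{2/3}$. The infimum over all linear methods has order $d^{-1/2}+m^{-1/2}$.*

*Proof.* Theorem 4 gives the lower bounds, and Theorem 5 gives the upper bounds when $\delta\le c_0$. Otherwise the claimed order is constant, and $H=0$ attains it. ∎

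### 3.5 A lower bound in probability

Long or unstable schedules can have heavy tails, so a bound on the mean error need not describe a typical run. The next result rules out this explanation.

**Theorem 7.** *There are constants $c,p_0>0$ such that, for all $d,m,\tau\ge1$ and every scheduled method, some admissible model satisfies*
$$\mathbb P\Big(\big|\overline\Psi^{(\tau)}_{12}-\Psi_{12}\big|>c\big(d^{-1/2}+\min\{1,d/m\}\big)\Big)>p_0.$$

The proof is given in Appendix C. Together with Theorem 5, it shows that schedules converging in probability uniformly over admissible models exist if and only if $d\to\infty$ and $d/m\to0$. This is exactly Assumption 1 of TO.

## 4 Conclusion

For worst-case accuracy $\delta$, scheduled and stationary methods need order $\delta^{-3}$ features, and the original SGD update achieves this. The differenced method needs only order $\delta^{-2}$. Both use order $\log(1/\delta)$ iterations, which is optimal among linear methods.

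The lower bounds are minimax statements. Their hard models depend on the method, need not be well specified, and include non-monotone $R$, which the setup of TO permits. We do not settle the rate for invertible links alone, for adaptive step sizes, or for data redrawn at each iteration. For stationary methods we bound only the mean error.

## References

Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML*, 2016.

S. Bai, J. Z. Kolter and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.

G. Ben Arous, R. Gheissari and A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. arXiv:2206.04030, 2022.

K. A. Chandrasekher, A. Pananjady and C. Thrampoulidis. Sharp global convergence guarantees for iterative nonconvex optimization: A Gaussian process perspective. arXiv:2109.09859, 2021.

A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

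P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

T. Gao, X. Huo, H. Liu and H. Gao. Wide neural networks as Gaussian processes: Lessons from deep equilibrium models. *NeurIPS*, 2023.

C. Paquette, K. Lee, F. Pedregosa and E. Paquette. SGD in the large: Average-case analysis, asymptotics, and stepsize criticality. arXiv:2102.04396, 2021.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

R. Tsuchida and C. S. Ong. Stochastic gradient updates yield deep equilibrium kernels. *TMLR*, 2023. Statement numbers refer to the review version.

## A The equilibrium and the upper bounds

We control the norms of the features first and their inner product second. The following estimate links the two.

**Lemma 8.** *Let $f_1,f_2$ be $1$-Lipschitz, and put $K(\Phi)=\mathbb E f_1(\chi_1)f_2(\chi_2)$ for $\chi\sim\mathcal N(0,\Phi)$. If $\Phi_{ii}=x_i^2$ and $\Phi'_{ii}=r_i^2$ with $x_i,r_i\ge0$, then*
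$$|K(\Phi)-K(\Phi')|\le|\Phi_{12}-\Phi'_{12}|+|x_1x_2-r_1r_2|+|x_1-r_1|\big(|f_2(0)|+x_2\big)+|x_2-r_2|\big(|f_1(0)|+r_1\big).$$

*Proof.* Write $\Phi_{12}=cx_1x_2$ and $\Phi'_{12}=c'r_1r_2$ with $|c|,|c'|\le1$. By Cauchy–Schwarz, changing the standard deviations from $x_i$ to $r_i$ at correlation $c$ costs at most the last two terms. Gaussian integration by parts then gives the derivative in the correlation as $r_1r_2\,\mathbb Ef_1'f_2'$. Changing $c$ to $c'$ therefore costs at most $r_1r_2|c-c'|$, which is bounded by the first two terms. ∎

*Proof of Proposition 1.* Let $Z$ be standard Gaussian. The map $r\mapsto\lambda^{-1}\|u(y_i,rZ)\|_2$ is a contraction of $[0,\infty)$. Call its fixed point $r_i$. By Lemma 8, with diagonal $(r_1^2,r_2^2)$ the off-diagonal update is a $\lambda^{-2}$-contraction of $[-r_1r_2,r_1r_2]$. This gives existence and uniqueness. The same lemma gives convergence from any start, because the diagonal converges.

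Put $b_i=\|u(y_i,0)\|_2$. Assumption 2 gives $b_i\le\sqrt B$ and $|\lambda r_i-b_i|\le r_i$. Hence $r_i\asymp b_i\lesssim1$. ∎

The last estimate also gives
$$\mathbb E\,u(y_i,0)^4+\mathbb E\,u(y_i,r_iZ)^4\lesssim r_i^2.\tag{4}$$

*Proof of Theorem 5.* An update of either method has the form
$$\psi_i^+=\frac1{\lambda\sqrt{nm}}\sum_{a=1}^n\varsigma_a v_a\,u(y_{ia},v_a^\top\psi_i),$$
where the $v_a$ are standard Gaussian and independent of the past $\mathcal F$. For (2), $n=d$ and $\varsigma_a=1$. For (3), $n=2d$, and the second $d$ terms repeat the data with $\varsigma_a=-1$. Put $\omega^2=d/m$ and $\omega^2=1/m$ respectively.

Let the $Z_a$ be standard Gaussian in dimension one or two, independent of each other and of $\mathcal F$. Let the $f_a$ be $\mathcal F$-measurable functions with $|f_a(z)|\le\alpha_a+\beta|z|$, repeated in the second half for (3). Then
$$\mathbb E\Big[\Big|\frac1{\sqrt{nm}}\sum_a\varsigma_aZ_af_a(Z_a)\Big|^4\,\Big|\,\mathcal F\Big]\lesssim\omega^4\Big(\frac1n\sum_a\alpha_a^4+\beta^4\Big).\tag{5}$$
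For (2) this is Jensen's inequality. For (3), pairing $a$ with $a+d$ gives $d$ conditionally independent centred vectors $X_a$, for which $\mathbb E|\sum X_a|^4\lesssim d\sum\mathbb E|X_a|^4$ conditionally on $\mathcal F$.

**Norms.** Write $\psi_i=xe$ with $x\ge0$ and $|e|=1$, and put $Z_a=v_a^\top e$. Let $\Lambda(r)$ be the update applied to $re$, with the same $v_a$. With $U_a(r)=\varsigma_au(y_{ia},rZ_a)$, its components along and across $e$ are
$$\Lambda(r)=\frac1{\lambda\sqrt{nm}}\big(Z^\top U(r),\ \mathsf W^\top U(r)\big),$$
where $\mathsf W$ is an independent $n\times(m-1)$ standard Gaussian matrix. Since $|U_a(x)-U_a(r_i)|\le|x-r_i||Z_a|$, (5) and the chi-square moments give
$$\mathbb E\big[|\Lambda(x)-\Lambda(r_i)|^4\mid\mathcal F\big]^{1/4}\le\lambda^{-1}\big(C\omega+(1+2/n)^{1/4}\big)|x-r_i|\le\lambda^{-1/2}|x-r_i|,$$
provided $c_0$ is small.

Next,
$$\lambda^2|\Lambda(r_i)|^2=\frac{(Z^\top U(r_i))^2}{nm}+\frac{|U(r_i)|^2}n\cdot\frac{\chi^2_{m-1}}m,$$
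with an independent chi-square variable. By (4) and (5), the first term has $L^2$ norm $\lesssim\omega^2r_i$. The factor $|U(r_i)|^2/n$ averages $d$ i.i.d. variables with mean $\lambda^2r_i^2$ and second moment $\lesssim r_i^2$. Thus $\||\Lambda(r_i)|^2-r_i^2\|_2\lesssim\delta r_i$.

For $x,r\ge0$, both $r|x-r|$ and $|x-r|^2$ are at most $|x^2-r^2|$. So $|\Lambda(r_i)|-r_i$ has $L^2$ norm $\lesssim\delta$ and $L^4$ norm $\lesssim\sqrt\delta$. (It vanishes if $r_i=0$.) Let $D_i=\big||\psi_i|-r_i\big|$ after $t$ updates. Iterating the contraction gives
$$\|D_i\|_2+\|D_i\|_4^2\lesssim\delta+\lambda^{-t/2}.\tag{6}$$
In particular, the features have bounded fourth moments.

**Inner product.** Split each $v_a$ along and across an $\mathcal F$-measurable plane containing $\psi_1$ and $\psi_2$. Put $U_{ia}=\varsigma_au(y_{ia},v_a^\top\psi_i)$. By (5), the components in the plane contribute $O(\omega^2)$ in $L^2$ to $\lambda^2{\psi_1^+}^\top\psi_2^+$.

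The other components contribute $U_1^\top\mathsf W\mathsf W^\top U_2/(nm)$, where $\mathsf W$ now has $m-2$ columns. Given $U_1,U_2$, the numerator has mean $(m-2)U_1^\top U_2$ and variance at most $2m|U_1|^2|U_2|^2$. The products $U_{1a}U_{2a}$ are independent given $\mathcal F$. Hence
$$\big\|\lambda^2\overline\Psi^+_{12}-\widehat K(\overline\Psi)\big\|_2\lesssim\delta,\qquad\widehat K(\Phi)\triangleq\frac1d\sum_{a=1}^d\mathbb E_\chi\big[u(y_{1a},\chi_1)u(y_{2a},\chi_2)\big].$$
Also $\|\widehat K(\Psi)-\lambda^2\Psi_{12}\|_2\lesssim d^{-1/2}$.

Apply Lemma 8 to each summand of $\widehat K(\overline\Psi)-\widehat K(\Psi)$. The average $d^{-1}\sum_a|u(y_{ia},0)|$ is within $O(d^{-1/2})$ of its bounded mean in $L^4$. By (6) and Cauchy–Schwarz,
$$\|\overline\Psi^+_{12}-\Psi_{12}\|_2\le\lambda^{-2}\|\overline\Psi_{12}-\Psi_{12}\|_2+C(\delta+\lambda^{-t/2}).$$
Iteration proves the theorem. The terms $\lambda^{-t/2}$ come only from the initial error, so they vanish for a start at $\Psi$. ∎

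## B The hard models

We use three simple scores, each a limit of admissible ones. The first exposes sampling error. The second has an exactly computable mean. The third detects unstable schedules.

**Lemma 9.** *Fix a linear method. Any bound $\mathbb E|\overline\Psi^{(\tau)}_{12}-\Psi_{12}|\le\delta$ or $\mathbb P(|\overline\Psi^{(\tau)}_{12}-\Psi_{12}|>\delta)\le p$ that holds for all admissible models also holds for each of the following:*

*(i) $u=y$, with $y_1=y_2\sim\mathcal N(0,1/3)$;*

*(ii) $u=y(1-z)$, with any distribution of $(y_1,y_2)$ on $(0,1/4)^2$;*

*(iii) $u=w(z)\triangleq\frac12\sqrt{1+z^2}-\mu z$ for both inputs, where $0\le\mu\le1/4$.*

*Proof.* Let $N\ge4$. For (i), take $A(\eta)=\eta^2/2$, $R(z)=z/N$ and data $Ny$. The score is $y-z/N^2$.

For (ii), take the exponential distributions, $A(\eta)=-\log(1-\eta)$, and $R(z)=1-N-(z-1)^2/2$. The score is
$$y(1-z)-\frac{1-z}{N+(1-z)^2/2}.$$
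The last term is $1/N$-Lipschitz and bounded by $(2N)^{-1/2}$.

For (iii), put $w_N=\min\{w,\frac34(N-|z|)_+\}$ and $R_N(z)=\int_0^zw_N$. Take $A(\eta)=\eta^2/2$, $R=R_N/K$ and constant data $K$. The score is $w_N-w_NR_N/K^2$. Choose $K$ so large that the second term has supremum norm and Lipschitz constant at most $1/N$.

These models, all with $T(y)=y$, are admissible. Their scores converge locally uniformly and are dominated by $1+|y|+|z|$. The limits satisfy Assumption 2. The features therefore converge almost surely. The ℓDEKs are bounded, and by dominated convergence each limit point is the unique fixed point for the limiting score. Fatou's lemma finishes the proof. ∎

**Lemma 10.** *For score (i) and any linear method, the error exceeds $(6\lambda^2\sqrt{\min\{d,m\}})^{-1}$ with probability at least $1/2$. In particular, $\mathcal E(H)\gtrsim\delta_0$.*

*Proof.* Given the data, the $g_1^{(t)}$ are i.i.d. isotropic Gaussian vectors. Thus $\overline\Psi_{12}^{(\tau)}$ is a constant multiple of $\chi_d^2\chi_m^2$, with independent factors, whereas $\Psi_{12}=1/(3\lambda^2)$.

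Put $k=\min\{d,m\}$. By Stirling's formula, $\log\chi_k^2$ has density at most $\sqrt{k/(4\pi)}$. Given the other factor, relative error at most $1/(2\sqrt k)$ confines $\log\chi^2_k$ to an interval of length at most $3/(2\sqrt k)$. This has probability below $1/2$. ∎

For score (ii), define the empirical moments
$$\mu_i=\frac1d\sum_ay_{ia},\qquad\kappa=\frac1d\sum_ay_{1a}y_{2a}.$$
Equation (1) gives $\Psi_{12}=\bar\kappa F_*(\bar\kappa)$, where $\bar\kappa=\mathbb E\,y_1y_2$ and
$$F_*(\kappa)\triangleq(\lambda^2-\kappa)^{-1}.$$
Regard $H$ as a strictly lower triangular matrix and put $H^\mu=(\mathsf I+\varepsilon\mu H)^{-1}H$.

**Lemma 11.** *For score (ii), $\mathbb E[\overline\Psi_{12}^{(t)}\mid Y_1,Y_2]=\kappa F_t(\mu_1,\mu_2,\kappa)$, where $F_0=0$ and*
$$F_t=\sum_{k<t}H^{\mu_1}_{tk}H^{\mu_2}_{tk}\,(1+\nu\kappa F_k).\tag{7}$$
*For a scheduled method,*
$$F_{t+1}=\big[s_t^2-\varepsilon s_t\eta_t(\mu_1+\mu_2)+\eta_t^2(\nu\kappa+\varepsilon^2\mu_1\mu_2)\big]F_t+\eta_t^2.\tag{8}$$

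*Proof.* Write $g_i^{(t)}=-\varepsilon\mu_i\psi_i^{(t)}+\xi_i^{(t)}$, where, with $v_a$ the rows of $\mathsf V^{(t)}$,
$$\xi_i^{(t)}=\frac1{\sqrt{dm}}\sum_ay_{ia}\big(v_a-(v_av_a^\top-\mathsf I)\psi_i^{(t)}\big).$$
These are martingale differences. Since $\mathbb E(v_av_a^\top-\mathsf I)^2=(m+1)\mathsf I$,
$$\mathbb E\big[{\xi_1^{(t)}}^\top\xi_2^{(t)}\mid\mathcal F_t\big]=\kappa\big(1+\nu\overline\Psi^{(t)}_{12}\big).$$
Solving the linear recursion gives $\psi_i^{(t)}=\sum_kH^{\mu_i}_{tk}\xi_i^{(k)}$, and martingale orthogonality gives (7). For (8), use $\psi_i^{(t+1)}=(s_t-\varepsilon\mu_i\eta_t)\psi_i^{(t)}+\eta_t\xi_i^{(t)}$. ∎

Write $F=F_\tau$. Accuracy should force $F\approx F_*$. The empirical moments are random and $F$ may oscillate wildly, so we obtain this by averaging over data distributions.

Fix a small absolute constant $\gamma\le1/8$, chosen in Lemma 14, and set
$$I=\gamma[0.5,0.51],\quad I_1=\gamma[0.506,0.508],\quad I_2=\gamma[0.502,0.504],\quad J=\gamma^2[0.27,0.3].$$
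Take $y_{ia}=\pi_i+\sqrt v\,b_a$, where the $b_a$ are independent uniform signs with average $\bar b$. The parameters range over
$$\Theta=\{(\pi_1,\pi_2,v):v>0,\ \pi_i\pm\sqrt v\in(0,\gamma)\},$$
which has volume at most one. The event $\Omega=\{|\bar b|\le\sqrt{2/d}\}$ has probability at least $1/2$. On $\Omega$, we have $|\kappa-\bar\kappa|\lesssim d^{-1/2}$, so
$$|\Psi_{12}-\kappa F_*(\kappa)|\lesssim d^{-1/2}.\tag{9}$$

**Lemma 12.** *Let $d\ge8$, and let $\varphi\ge0$ be measurable and supported on $I\times I\times J$. Then*
$$\int\varphi\le2\sup_\Theta\mathbb E\big[\varphi(\mu_1,\mu_2,\kappa)\mathbf 1_\Omega\big].$$
*The same holds for functions of $(\mu_1,\kappa)$ on $I\times J$, with $\pi_1=\pi_2$.*

*Proof.* Fix signs in $\Omega$, so that $|\bar b|\le1/2$. We have
$$\mu_i=\pi_i+\sqrt v\,\bar b,\qquad\kappa=\mu_1\mu_2+v(1-\bar b^2).$$
This change of variables is injective with Jacobian $1-\bar b^2\le1$. A point of $I\times I\times J$ corresponds to $0<v\le\gamma^2/15$ and to data values within $1.5\sqrt v<0.39\gamma$ of $\mu_i$. Its preimage therefore lies in $\Theta$. Integrate over $\Theta$ and then over the signs. The case $\pi_1=\pi_2$ is identical. ∎

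## C Scheduled methods

By (8), $F$ depends on the data only through
$$\mu_1+\mu_2\qquad\text{and}\qquad\nu\kappa+\varepsilon^2\mu_1\mu_2,\tag{10}$$
whatever the schedule. The target $F_*$ depends on $\kappa$ alone. To exploit this mismatch in probability, we show that accuracy forces stability (Lemma 13) and that stability forces concentration (Lemma 14).

For $\mu\in I$, put $s_t^\mu=s_t-\varepsilon\mu\eta_t$ and define
$$Q_0^\mu=0,\qquad Q^\mu_{t+1}=(s_t^\mu)^2Q_t^\mu+\tfrac1{20}\eta_t^2(1+Q^\mu_t).$$

**Lemma 13.** *Suppose $d$ and $m$ exceed an absolute constant. If in every admissible model the error exceeds $1$ with probability at most $1/4$, then $Q_\tau^\mu\lesssim1$ for all $\mu\in I$.*

*Proof.* Use score (iii), and write $q_t=|\psi^{(t)}|^2$. We claim that, with $1/0=\infty$,
$$\mathbb E\big[q_{t+1}^{-1}\mid\mathcal F_t\big]\le\Big((s_t^\mu)^2q_t+\tfrac1{20}\eta_t^2(1+q_t)\Big)^{-1}.\tag{11}$$
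This is immediate if $\eta_t=0$. Otherwise condition on $\mathcal F_t$ and split the update along and across $\psi^{(t)}$, as in Appendix A. We have $\mathbb E[Zw(rZ)]=-\mu r$ and $w(z)\ge\frac14\sqrt{1+z^2}$. Consequently
$$q_{t+1}\ge\eta_t^2(1+q_t)W,\qquad W=(\beta+\Delta)^2+S,$$
where
$$\beta=\frac{s_t^\mu\sqrt{q_t}}{\eta_t\sqrt{1+q_t}},\qquad
\Delta=\frac{\sum_a\big(Z_aw(\sqrt{q_t}Z_a)+\mu\sqrt{q_t}\big)}{\sqrt{dm(1+q_t)}},\qquad
S=\min\Big\{1,\frac{|Z|^2}d\Big\}\frac{\chi^2_{m-1}}{16m}.$$
The variable $\Delta$ is a centred independent sum with $\|\Delta\|_8=O(m^{-1/2})$, uniformly in $q_t$. As $d,m\to\infty$, we have $\mathbb ES\to1/16$ and $\mathbb ES^{-1}\to16$, while $\|S^{-1}\|_2$ stays bounded.

Put $W_0=\beta^2+1/20$ and use the identity
$$\frac1W=\frac1{W_0}-\frac{W-W_0}{W_0^2}+\frac{(W-W_0)^2}{W_0^2\,W}.$$
Here $\mathbb E(W-W_0)\ge1/80-o(1)$. Since $W-W_0=2(\beta+\Delta)\Delta-\Delta^2+S-1/20$,
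$$\frac{|W-W_0|}{\sqrt W}\le2|\Delta|+\frac{\Delta^2+|S-1/20|}{\sqrt S}.$$
The right side has second moment $1/400+o(1)$, uniformly in $\beta$ and $q_t$. Hence $\mathbb EW^{-1}\le W_0^{-1}$ for large $d$ and $m$, which is (11).

For $a,b\ge0$ not both zero, $x\mapsto(a/x+b)^{-1}$ is concave and nondecreasing. Jensen's inequality and induction give $\mathbb E\,q_t^{-1}\le1/Q^\mu_t$. If $Q^\mu_\tau>0$, then $q_\tau>Q_\tau^\mu/4$ with probability at least $3/4$. By Lemma 9, $q_\tau\le\Psi_{11}+1$ with probability at least $3/4$. These events intersect, so $Q_\tau^\mu\lesssim1$. ∎

**Lemma 14.** *For score (ii), $m\ge3$, and data in $(0,\gamma)$ with $\mu_1,\mu_2\in I$,*
$$\operatorname{Var}\big(\overline\Psi_{12}^{(t)}\mid Y_1,Y_2\big)\lesssim\delta_0^2\,Q_t^{\mu_1}Q_t^{\mu_2}.$$

*Proof.* Condition on the data. Suppress $t$, mark time $t+1$ by a plus sign, and write $s_i=s_t^{\mu_i}$, $Q_i=Q_t^{\mu_i}$ and $q_i=|\psi_i|^2$.

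Split $\xi_i$ along and across a plane containing both features. The component in the plane is a centred independent sum, with conditional $L^4$ norm $O(\gamma\sqrt{(1+q_i)/m})$. The other component is $\mathsf W^\top U_i/\sqrt{dm}$. The moment computations of Appendix A give, conditionally on $\mathcal F_t$ and with absolute constants,
$$\mathbb E|\xi_i|^4\lesssim\gamma^4(1+q_i)^2,\qquad\mathbb E(\psi_j^\top\xi_i)^2\lesssim\frac{q_j(1+q_i)}m,\qquad\operatorname{Var}(\xi_1^\top\xi_2)\lesssim\delta_0^2(1+q_1)(1+q_2).\tag{12}$$

For vectors $x,z$ we have $|x+z|^4\le|x|^4+4|x|^2x^\top z+8|x|^2|z|^2+3|z|^4$. Apply this to $\psi_i^+=s_i\psi_i+\eta\xi_i$. The linear term has mean zero, so
$$\|q_i^+\|_2\le s_i^2\|q_i\|_2+4\eta^2\|\xi_i\|_4^2\le s_i^2\|q_i\|_2+C\gamma^2\eta^2(1+\|q_i\|_2).$$
Choose $\gamma$ so that $C\gamma^2\le1/20$ and $2\gamma^2\le1/40$. By induction, $\|q_i\|_2\le Q_i$.

Now $\overline\Psi_{12}^+=M\overline\Psi_{12}+\kappa\eta^2+\zeta$, where $M=s_1s_2+\nu\kappa\eta^2$ and $\zeta$ is a martingale difference. Put $M_i=s_i^2+\eta^2/40$ and $D_i=\eta^2(1+Q_i)/40$. Then $M^2\le M_1M_2$ and $Q_i^+=M_iQ_i+D_i$. By (12),
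$$\mathbb E\zeta^2\lesssim\delta_0^2\,(M_1Q_1D_2+M_2Q_2D_1+D_1D_2)=\delta_0^2\,(Q_1^+Q_2^+-M_1M_2Q_1Q_2).$$
Since $\operatorname{Var}\overline\Psi_{12}^+=M^2\operatorname{Var}\overline\Psi_{12}+\mathbb E\zeta^2$, the claim follows by induction. ∎

*Proof of Theorem 7.* Let $\mathcal B=I_1\times I_2\times\gamma^2[0.27,0.28]$ and $p_0=\operatorname{vol}(\mathcal B)/10$. Suppose that $\delta\le1$ and that in every admissible model the error exceeds $\delta$ with probability at most $p_0$. It suffices to show $\delta\gtrsim\delta_0+\min\{1,\varepsilon^2\}$.

Lemmas 9 and 10 give $\delta\gtrsim\delta_0$. We may therefore assume that $d$ and $m$ exceed any fixed absolute constant.

Call a point of $I\times I\times J$ *bad* if $|F-F_*|>C_1\delta$ there. By Lemmas 13 and 14, the ffDEK has conditional variance $\lesssim\delta^2$ whenever its empirical moments lie in this box. Take $C_1$ large. By Lemma 11, (9) and Chebyshev's inequality, data in $\Omega$ with bad moments give error above $\delta$ with conditional probability at least $1/2$. Lemmas 9 and 12 then bound the volume of the bad set by $4p_0$.

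Put $\ell=0.002\gamma\min\{1,\varepsilon^{-2}\}$ and consider the map
$$(\mu_1,\mu_2,\kappa)\mapsto(\mu_1+\ell,\ \mu_2-\ell,\ \kappa'),\qquad\kappa'=\kappa+\nu^{-1}\varepsilon^2\ell\,(\mu_1-\mu_2+\ell).$$
It preserves volume and sends $\mathcal B$ into $I\times I\times J$. It also preserves both quantities in (10), and hence $F$.

As $8p_0<\operatorname{vol}(\mathcal B)$, there is a point of $\mathcal B$ such that neither it nor its image is bad. At that point,
$$2C_1\delta\ge F_*(\kappa')-F_*(\kappa)\ge\lambda^{-4}(\kappa'-\kappa)\gtrsim\min\{1,\varepsilon^2\}.\qquad∎$$

## D Stationary methods and the proof of Theorem 4

For a real polynomial $f$, let $|f|$ be the Euclidean norm of its coefficients, and let $[f]_\tau$ be its truncation to degree $\tau$. Parseval's identity gives $|f^2|\ge|f|^2$. We need a version that survives truncation.

**Lemma 15.** *Let $f,g$ be real polynomials and $\tau\ge1$. Put $a=|f|^2$ and $a'=\sum_{k\le\tau/3}f_k^2$, and suppose $a'>0$. Then*
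$$\big|[fg]_\tau\big|+\sqrt a\,|f-g|\ge\frac{a'^3}{16a^2}.$$

*Proof.* Let $\mathcal M_r(q)$ be the mean modulus of a polynomial $q$ on the circle of radius $r$. It is nondecreasing in $r$ (Hardy's theorem; Duren, 1970, Chapter 1), and $\mathcal M_1(q)\le|q|$.

Write $fg=P+z^{\tau+1}S$ with $P=[fg]_\tau$. Then $\mathcal M_1(S)\le|f||g|+|P|$. Put $\theta=a'/(2a)$ and $r=\theta^{3/\tau}$. By Parseval's identity on the circle of radius $r$,
$$\theta^2a'-\sqrt a\,|f-g|\le\sum_kf_kg_kr^{2k}\le\mathcal M_r(fg)\le2|P|+\theta^3\big(a+\sqrt a\,|f-g|\big).$$
The result follows because $\theta^2a'-\theta^3a=a'^3/(8a^2)$. ∎

*Proof of Theorem 4.* Lemma 10 gives $\mathcal E(H)\gtrsim\delta_0$. This settles all claims when $d<8$, so let $d\ge8$. Combining Lemmas 9, 11 and 12 with (9) and conditional Jensen's inequality gives
$$\int_{I\times I\times J}|F-F_*|+\int_{I\times J}|F(\mu,\mu,\kappa)-F_*(\kappa)|\lesssim\mathcal E(H)+d^{-1/2}\lesssim\mathcal E(H).\tag{13}$$

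**Number of iterations.** By (7), $F$ has degree less than $\tau$ in $\kappa$. Write $J=[j_0,j_1]$ and $\varphi(\kappa)=((\kappa-j_0)(j_1-\kappa))^\tau$. Integrating by parts $\tau$ times, for each $\mu_1,\mu_2$,
$$\Big|\int_J\varphi^{(\tau)}(F-F_*)\Big|=\tau!\int_J\frac{\varphi(\kappa)\,d\kappa}{(\lambda^2-\kappa)^{\tau+1}}\ge\tau!\,e^{-C\tau}.$$
By Rodrigues' formula, $\varphi^{(\tau)}$ is a scaled Legendre polynomial, bounded on $J$ by $\tau!\,(j_1-j_0)^\tau\le\tau!$. Thus (13) gives $\mathcal E(H)\gtrsim e^{-C\tau}$, which completes (a).

**Scheduled methods.** Theorem 7 and Markov's inequality give (b).

**Stationary methods.** We may assume $\mathcal E(H)$ is below a small constant. Put $h(z)=\sum_{k=1}^\tau h_kz^k$. The matrix $H^\mu$ is stationary, with generating polynomial $h^\mu=[h/(1+\varepsilon\mu h)]_\tau$. Therefore
$$h^{\mu_2}-h^{\mu_1}=\varepsilon(\mu_1-\mu_2)\,[h^{\mu_1}h^{\mu_2}]_\tau.\tag{14}$$
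Unrolling (7) gives
$$F(\mu_1,\mu_2,\kappa)=\sum_{j\ge0}(\nu\kappa)^jA_j(\mu_1,\mu_2),\qquad A_j(\mu_1,\mu_2)=\sum_{k_0+\dots+k_j\le\tau}\ \prod_{i=0}^jh^{\mu_1}_{k_i}h^{\mu_2}_{k_i}.$$

By (13) and averaging, there are $\mu_1\in I_1$ and $\mu_2\in I_2$ such that each function $F_{ij}=F(\mu_i,\mu_j,\cdot)$ is within $O(\mathcal E(H))$ of $F_*$ in $L^1(J)$. Each $A_j$ is an inner product of a vector depending on $\mu_1$ with the same vector at $\mu_2$. So every term of $F_{11}+F_{22}-2F_{12}$ is nonnegative. Keeping only $j=0$ and integrating over $J$,
$$|h^{\mu_1}-h^{\mu_2}|^2\lesssim\mathcal E(H).\tag{15}$$

Define $a$ and $a'$ as in Lemma 15 for $f=h^{\mu_1}$. Since $a\le F_{11}$ on $J$, we have $a\lesssim1$. In a tuple with sum at most $\tau$, at most two entries exceed $\tau/3$. Hence, for $j\ge2$,
$$A_j(\mu_1,\mu_1)\le\binom{j+1}2a^2a'^{\,j-1}.$$
If $a'\le1$, then $F_{11}$ is within $O(a')$ of an affine function on $J$, because $\nu\kappa\le1/2$ there. The distance in $L^1(J)$ from $F_*$ to the affine functions is a positive constant. As $\mathcal E(H)$ is small, we conclude that $a'\gtrsim1$.

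Lemma 15 and (14) now give
$$|h^{\mu_1}-h^{\mu_2}|\,\Big(\frac1{\varepsilon(\mu_1-\mu_2)}+\sqrt a\Big)\gtrsim1.$$
Since $\mu_1-\mu_2\ge0.002\gamma$, this implies $|h^{\mu_1}-h^{\mu_2}|\gtrsim\min\{1,\varepsilon\}$. By (15), $\mathcal E(H)\gtrsim\min\{1,d/m\}$. ∎
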